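# Optimal Algorithms for Nonsmooth Convex Problems with Smooth Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function over a convex set of diameter $D$, when a ball of radius $\rho$ rolls freely inside the sublevel sets. The function itself may have kinks or unbounded gradients. The latter happens for the objective by which Sheriff, Redel and Mohajerin Esfahani reformulate the constrained Linear Inverse Problem (LIP). We show that smooth level sets suffice for acceleration. For $G$-Lipschitz functions, the optimal error after $N$ first-order queries is $\Theta(\min\{GD/\sqrt N,\ GD^2/(\rho N^2)\})$, whereas the existing guarantee is $O(GD/\sqrt N)$. Without a Lipschitz assumption, we determine up to absolute constants the cost of reducing the gap to a target level by a factor $\alpha$. It grows like $\sqrt{\log(1/\alpha)}$ until it saturates. The accelerated rates are attained by the Fast LIP Solver (FLIPS) with a new direction oracle whose only parameter is $D$. For the LIP, this gives exactly feasible iterates with error $O(1/N^2)$.

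**Keywords:** linear inverse problems, level sets, acceleration, oracle complexity.

## 1 Introduction

A linear inverse problem asks for a structured signal that explains noisy measurements. In its constrained form, a norm-like cost $c$ is minimized subject to a bound on the residual:

$$c^*=\min\{c(f):\ \|x-\phi f\|\le\epsilon\}. \tag{1}$$

Sheriff, Redel and Mohajerin Esfahani (2025) showed that (1) is equivalent to minimizing the convex function

$$\eta(h)=\min\{\theta\ge0:\ \|x-\theta\phi h\|\le\epsilon\} \tag{2}$$

over $B_c=\{h:c(h)\le1\}$, where $\eta(h)=+\infty$ if no such $\theta$ exists. Their solver FLIPS alternates between a direction oracle and an exact line search.

The derivatives of $\eta$ blow up at the boundary of its domain. Its level sets are much better behaved. The set $\{\eta\le t\}$ is a union of preimages of Euclidean balls, and its boundary keeps bounded curvature even where the slope of $\eta$ becomes infinite. An exact line search depends only on the level sets. This suggests a question: *does acceleration need a smooth function, or only smooth level sets?*

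### 1.1 Problem setup

We consider

$$F^*=\min_{h\in\mathcal C}F(h), \tag{3}$$

where $F$ is convex and $\mathcal C$ is a compact convex set of diameter at most $D$. We assume that each relevant point $h$ lies in a ball of radius $\rho$ on which $F\le F(h)$.

**Main challenge of (3).** This assumption controls the direction of the gradient but places no bound on its length. The length can jump across a level set, by a factor that varies along that level set. Rescaling the values of $F$ therefore does not in general produce a smooth convex function (Example 2.3). In particular, the descent lemma behind the usual proofs of acceleration is unavailable.

### 1.2 Existing methods

(i) *Normalized subgradient methods.* Nesterov (1984) showed that $O(D^2/\delta^2)$ normal vectors suffice to enter a sublevel set that contains a ball of radius $\delta$ around a feasible point. For Lipschitz functions this gives the rate $O(GD/\sqrt N)$.

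The closest work to ours is Scheinberg and Xiong (2026). Their *regularity radius* and *level-set optimality gap* correspond to our $\rho$ and $\delta$. They use the radius to estimate normals from comparisons. Their method needs $O(D^2/\delta^2)$ normals, and they give a matching lower bound for span-based methods over their whole class. We show that a radius $\rho\gg\delta$ also reduces the number of normals.

(ii) *Acceleration through a smooth function.* Richtárik and Mahran (2026), building on the subspace method of Nemirovski (1982), accelerate using only gradient directions and low-dimensional searches. Their analysis requires a Lipschitz gradient. Liu and Grimmer (2023) obtain $O(1/N^2)$ rates over smooth sets by proving that the squared gauge of such a set is a smooth function. The level sets of a gauge are dilates of a single body, while those in (3) may change shape from level to level.

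(iii) *Methods for the LIP.* Accelerated rates for (1) follow from root finding on the Pareto curve (Aravkin et al., 2019) and from methods for smooth functional constraints (Zhang and Lan, 2022). The iterates of these methods generally satisfy the constraint only approximately. The accelerated schemes of Sheriff et al. (2025) require an a priori margin at the unknown solution, and projections onto sets defined by that margin. They prove no rate for FLIPS itself.

### 1.3 Contribution

(a) **Acceleration from level sets alone.** We determine the optimal rate for Lipschitz convex functions with smooth level sets (Theorem 2.5). To our knowledge, no dimension-free rate better than $O(1/\sqrt N)$ was known for this class.

(b) **Tight complexity without a Lipschitz constant.** We determine the cost of approaching a target level in terms of $D,\rho,\delta$ and the relative accuracy (Theorem 2.6). The upper and lower bounds agree up to absolute constants.

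(c) **An accelerated FLIPS.** A new direction oracle makes FLIPS attain the accelerated rates without knowing $\rho$, $\delta$, $G$ or the target level (Theorem 3.2). For the LIP it yields feasible iterates and an $O(1/N^2)$ rate, with no margin as input (Theorem 4.1).

Section 2 states the optimal rates, Section 3 presents the algorithms, and Section 4 treats the LIP. The proofs are collected in Section 5. We have not optimized the numerical constants, and we report no experiments.

**Notations.** $\mathbb H$ is a finite-dimensional Hilbert space, $B[u,r]$ is a closed ball, and $\Pi$ is the projection onto $\mathcal C$. The adjoint of $\phi$ is $\phi^a$ and its operator norm is $\|\phi\|$. We write $s_+=\max\{s,0\}$. Logarithms are natural, and $O$ and $\Theta$ in formal statements hide only absolute constants.

## 2 Regularity of level sets and optimal rates

**Assumption 2.1 (Problem data).** The function $F:\mathbb H\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. The set $\mathcal C$ is compact and convex, with diameter at most $D$. A point $h_0\in\mathcal C$ with $F(h_0)<\infty$ is given.

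**Definition 2.2 (Roundness and depth).** Let $t\ge F^*$ and $\rho,\delta>0$.

1. $F$ is *$\rho$-round above $t$* if every $h\in\mathbb H$ with $t<F(h)\le F(h_0)$ lies in a closed ball of radius $\rho$ on which $F\le F(h)$.
2. The level $t$ has *depth $\delta$* if $F\le t$ on $B[u,\delta]$ for some $u\in\mathcal C$.

Both properties survive a decrease of the radius. If $F$ is $G$-Lipschitz, then the level $F^*+a$ has depth $a/G$.

**Example 2.3 (Round functions).**

(a) *The objective $\eta$.* Let $s=\eta(h)$ and $r=x-s\phi h$. Then

$$\|r-s\phi\xi\|^2\le\epsilon^2-2s\langle\phi^ar,\xi\rangle+s^2\|\phi\|^2\|\xi\|^2 .$$

Hence $\eta\le s$ on the ball through $h$ with center $h+\phi^ar/(s\|\phi\|^2)$. If (1) is strictly feasible, then $\phi^ar$ does not vanish on the compact set of residuals of norm $\epsilon$. The radii are therefore bounded below for $s\le\eta(h_0)$.

(b) *Erosions.* For any finite convex $\Phi$, the function $F(h)=\min_{\|\xi\|\le\rho}\Phi(h-\xi)$ is convex and $\rho$-round. The required ball is centered at $h-\xi$, where $\xi$ is a minimizer.

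(c) *A kink that rescaling cannot remove.* For $s\ge-1/2$, let $\{F\le s\}\subset\mathbb R^2$ be the disc with center $(s_+/2,0)$ and radius $1+s+\min\{s,0\}$. In a unit direction $m$, the support function of this disc has slope $2$ for $s<0$ and slope $1+m_1/2$ for $s>0$. So $F$ is convex, $2$-Lipschitz and $\frac12$-round above $-\frac14$. At a point $m$ of the unit circle, the radial slope of $F$ jumps from $1/2$ to $2/(2+m_1)$. The ratio depends on $m$, so no strictly increasing $\psi$ makes $\psi\circ F$ both convex and differentiable.

A unit vector $n$ and a number $p\ge0$ form a *supporting pair* at $y\in\operatorname{dom}F$ if

$$\langle n,y'-y\rangle\le p\,\big(F(y')-F(y)\big)\quad\text{for all }y'\in\operatorname{dom}F. \tag{4}$$

A nonzero subgradient $\zeta$ gives the pair $(\zeta/\|\zeta\|,\,1/\|\zeta\|)$. The value $p=0$ allows for infinite slope.

**Lemma 2.4 (Normals of a round function).** Let $F$ be $\rho$-round above $t$, and let $t<F(h)\le F(h_0)$.

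(i) The set $\{F\le F(h)\}$ has a unique unit outer normal $n(h)$ at $h$, and it contains $B[h-\rho n(h),\rho]$. The vector $n(h)$ belongs to a supporting pair at $h$.

(ii) If $h$ minimizes $F$ over a segment, then $\langle n(h),y-h\rangle\ge0$ for every $y$ in that segment.

(iii) Every supporting pair $(n,p)$ at any point $y$ satisfies

$$\langle n,h-y\rangle+\frac\rho2\|n-n(h)\|^2\le p\,\big(F(h)-F(y)\big). \tag{5}$$

If $F\le t$ on $B[u,\delta]$, it also satisfies

$$\langle n,y-u\rangle\ge\delta+p\,\big(F(y)-t\big). \tag{6}$$

The unknown slope enters (5) and (6) through the same number $p$. Our algorithm is designed so that this number cancels.

### 2.1 Optimal query complexity

In the rest of Section 2, $F$ is finite-valued. A *point query* at $y\in\mathcal C$ returns $F(y)$ and a subgradient. A *segment query* returns the values and subdifferentials of $F$ along an entire segment in $\mathcal C$, so it includes an exact line search.

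A method knows $\mathcal C$, the parameters of the class, and the answer at $h_0$. It outputs $h_0$ or a queried point, a convention that costs at most one query. Worst cases are taken over all dimensions and all data satisfying Assumption 2.1. Methods are deterministic unless stated otherwise.

**Theorem 2.5 (Optimal rate for Lipschitz functions).** Let $0<\rho\le D$ and $N\ge1$. Consider the $G$-Lipschitz convex functions that are $\rho$-round above $F^*$. The smallest worst-case error $F(h)-F^*$ achievable with $N$ queries is

$$\Theta\left(\min\left\{\frac{GD}{\sqrt N},\ \frac{GD^2}{\rho N^2}\right\}\right),$$

both for point queries and for segment queries.

**Theorem 2.6 (Optimal complexity without a Lipschitz constant).** Let $0<\rho,\delta\le D$ and $0\le\alpha\le1/2$. Consider the convex functions that are $\rho$-round above a given level $t<F(h_0)$ of depth $\delta$. The optimal worst-case number of queries for finding $h\in\mathcal C$ with

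$$F(h)-t\le\alpha\,\big(F(h_0)-t\big)$$

is

$$\Theta\left(\min\left\{D\sqrt{\frac{\log(1/\alpha)}{\rho\delta}},\ \ \frac{D^2}{\rho\delta},\ \ \frac{D^2}{\delta^2}\right\}\right), \tag{7}$$

both for point queries and for segment queries. For $\alpha=0$ the first term is omitted.

**Remark 2.7 (Interpretation of (7)).** Put $K=D^2/(\rho\delta)$ and suppose $\rho\ge\delta$. Halving the gap costs order $\sqrt K$ queries. Halving it $j\le K$ times costs only order $\sqrt{jK}$, so the optimal error curve is $\exp(-\Theta(N^2/K))$. Entering the set $\{F\le t\}$ costs order $K$.

### 2.2 Lower bound

A single construction gives the lower bounds in both theorems.

**Proposition 2.8 (Hard instances).** Suppose $N+1\le D^2/(36\,\delta\max\{\rho,\delta\})$. For every method that makes $N$ segment queries, there is an instance in dimension $3N+2$ with the following properties. The function $F$ is convex, $1$-Lipschitz and $\rho$-round above $F^*$. The level $0$ has depth $\delta$, and $F(h_0)=\delta$. Every queried point $y$ satisfies

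$$F(y)\ \ge\ \delta\left(1+\frac{72(N+1)\rho\delta}{D^2}\right)^{-N}. \tag{8}$$

For randomized methods, (8) holds with an additional factor $1/2$ and with probability at least $0.99$, in a sufficiently large dimension.

## 3 FLIPS with an anchored oracle

We keep the two steps of FLIPS: an oracle proposes a point of $\mathcal C$, and a line search moves toward it. The new oracle maintains an auxiliary point $z_k$, which we call the *anchor*.

> **Algorithm 1: FLIPS with the anchored oracle**
>
> **Input:** $h_0$ and $D$.
>
> *Initialise:* $z_1=h_0$, and let $n_0$ be a unit outer normal to $\{F\le F(h_0)\}$ at $h_0$.
>
> For $k=1,2,\dots$, with $\tau_k=2D/\sqrt k$:
>
> 1. **Direction.** Compute $g_k$ from (9) with $(z,m,\tau)=(z_k,n_{k-1},\tau_k)$.
> 2. **Exact line search.** Let $h_k$ minimize $F$ over the segment $[h_{k-1},g_k]$.
> 3. **Normal.** Let $n_k$ be a unit outer normal to $\{F\le F(h_k)\}$ at $h_k$.
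> 4. **Anchor.** Compute $z_{k+1}$ from (11) with $n=n_k$.

If no unit normal exists, the current point is already optimal, and we use the zero vector.

### 3.1 Descent direction oracle

Given an anchor $z\in\mathcal C$, a predicted normal $m$ and a radius $\tau>0$, the oracle returns

$$g\in\operatorname{argmin}\{\langle m,y\rangle:\ y\in\mathcal C,\ \|y-z\|\le\tau\}. \tag{9}$$

Since $z$ is a Slater point, there is a multiplier $\mu\ge0$ such that

$$\langle m+\mu(g-z),\,y-g\rangle\ge0\ \ \text{for all }y\in\mathcal C,\qquad \mu\,(\|g-z\|-\tau)=0. \tag{10}$$

If $\mu=0$, then $g$ is an output of the linear oracle of Sheriff et al. If $\mu>0$, then $g=\Pi(z-m/\mu)$, which has the form of their simple quadratic oracle, applied at the anchor. Thus (9) reduces to a scalar search over projections and needs no query to $F$.

Once the actual normal $n$ is observed, we set

$$w=n-m+\mu(z-g),\qquad z^+=\Pi\big(z-\tau\,w/\|w\|\big), \tag{11}$$

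with $z^+=z$ if $w=0$.

**Lemma 3.1 (Progress of the anchor).** Let $m,n\in\mathbb H$ be arbitrary, let $u\in\mathcal C$, and put $v=\langle n,g-u\rangle$.

(i) If $v>2\tau\|n-m\|$, then $\|z^+-u\|^2\le\|z-u\|^2-\tau^2$.

(ii) If $v\ge0$, then $\|z^+-u\|^2\le\|z-u\|^2+3\tau^2$.

The ingredients of this oracle have precedents. Predicting the next gradient by the previous one goes back to Popov (1980); see also Rakhlin and Sridharan (2013). Cutkosky (2019) and Kavis et al. (2019) use such predictions to accelerate on smooth functions. Local linear oracles appear in Garber and Hazan (2016), and directions of the form $w$ appear in Solodov and Tseng (1996). The feature we need is that the loss in (ii) does not depend on the size of the prediction error.

### 3.2 Step size selection via exact line search

The anchor cannot approach $u$ forever. By Lemma 3.1, the normal must therefore turn appreciably in a constant fraction of the iterations. By (5) and (6), each such turn certifies a relative decrease of the gap.

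**Theorem 3.2 (Convergence of FLIPS).** Under Assumption 2.1, let $F$ be $\rho$-round above a level $t$ of depth $\delta$. For every $N\ge1$, Algorithm 1 satisfies

$$\big(F(h_N)-t\big)_+\le\left(1+\frac{N\rho\delta}{16D^2}\right)^{-\lceil N/32\rceil}\big(F(h_{\lfloor N/2\rfloor})-t\big)_+ . \tag{12}$$

Moreover, $F(h_N)\le t$ whenever $N\ge128D^2/\delta^2$. For the functions of Theorem 2.5,

$$F(h_N)-F^*\le\min\left\{\frac{12\,GD}{\sqrt N},\ \frac{2^{15}GD^2}{\rho N^2}\right\}. \tag{13}$$

**Remark 3.3 (Adaptivity).** A single run satisfies (12) for all admissible triples $(t,\rho,\delta)$. It attains the rate of Theorem 2.5, and it attains (7) whenever the first or third term is the smallest. The iterates depend only on the level sets. The bounds therefore hold for every convex representation of those level sets.

### 3.3 Step size selection without line search

When $t,\rho,\delta$ are known, one point query per iteration suffices. Let $F$ be finite-valued and fix a budget $N$. Define $\tau$ and $\theta\in(0,1)$ by

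$$\tau^2=\frac{2D^2}{N},\qquad \frac{\theta}{1-\theta}=\frac{\rho\delta}{2\tau^2}.$$

Starting from $h=z=h_0$, repeat the following $N$ times. The terminology is borrowed from bundle methods.

1. Compute $g$ from (9) with $m=n(h)$, and query $y=h+\theta(g-h)$. If $F(y)\le t$, return $y$.
2. *Serious step.* If $F(y)-t\le(1-\theta)(F(h)-t)$, replace $h$ by $y$.
3. *Null step.* Otherwise, update $z$ by (11), using the normalized subgradient $n$ at $y$.

After the last iteration, return $h$.

**Proposition 3.4 (Point queries).** In the setting of Theorem 2.6, the following hold.

(i) The point returned by this scheme satisfies

$$F(h)-t\le\left(1+\frac{N\rho\delta}{4D^2}\right)^{-N/2}\big(F(h_0)-t\big).$$

(ii) A point of $\mathcal C$ with $F\le t$ can be found with $\lceil\min\{17D^2/(\rho\delta),\,D^2/\delta^2\}\rceil$ point queries.

## 4 Results on the constrained LIP

We adopt the assumptions of Sheriff et al. (2025). The cost $c$ is positively homogeneous, $B_c$ is compact and convex, $\|x\|>\epsilon>0$, and (1) is strictly feasible.

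Run Algorithm 1 with $F=\eta$ and $\mathcal C=B_c$, from any $h_0\in B_c$ with $\eta(h_0)<\infty$. Write

$$t_k=\eta(h_k),\qquad f_k=t_kh_k,\qquad r_k=x-\phi f_k,$$

and use $n_k=-\phi^ar_k$ in place of the unit normals. Each iteration then applies $\phi$ once and $\phi^a$ once. The line search is the scalar problem treated in Section 3.2 of their paper.

Let $f^*$ solve (1). The following quantities are used only in the analysis:

$$s(t)=\epsilon-\min_{c(f)\le t}\|x-\phi f\|,\qquad \Gamma=\langle x-\phi f^*,\phi f^*\rangle,\qquad Q=\frac{(c^*D\|\phi\|)^2}{\Gamma}.$$

**Theorem 4.1 (Accelerated FLIPS for the LIP).** We have $\Gamma>0$, and $s(t)>0$ for $t>c^*$. Every iterate satisfies $\|x-\phi f_k\|=\epsilon$ and $c(f_k)\le t_k$, and the sequence $(t_k)$ is nonincreasing. Furthermore:

(i) For all $t>c^*$ and $N\ge1$,

$$(t_N-t)_+\le\left(1+\frac{N\epsilon\,s(t)}{16\,t^2D^2\|\phi\|^2}\right)^{-\lceil N/32\rceil}(t_{\lfloor N/2\rfloor}-t)_+ .$$

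(ii) Put $a=\min\{1,\Gamma/\|\phi f^*\|^2\}$, $\Lambda=\log(t_0/(ac^*))$ and $N_0=\lceil\max\{1,\,64\Lambda,\,91\sqrt{Q\Lambda/a}\}\rceil$. Then

$$\frac{t_N-c^*}{c^*}\le\frac{\max\{2^{18}Q,\ 8aN_0^2\}}{N^2}\quad\text{for }N\ge N_0,\qquad \limsup_{N\to\infty}N^2\,\frac{t_N-c^*}{c^*}\le2^{18}Q .$$

**Remark 4.2 (Comparison with the smoothness constant of $\eta$).** Let $\omega=\Gamma/\|\phi f^*\|\in(0,\epsilon]$. In the notation of Sheriff et al., $\omega^2=\epsilon^2-e(f^*)$. Their smoothness constant is

$$\beta=\frac{\epsilon^2\,\widehat\eta^{\,3}\,(\|x\|+\epsilon)\,\|\phi\|^2}{(\epsilon^2-\bar\epsilon^2)^{3/2}\,(\|x\|-\epsilon)^2},\qquad\text{where }\widehat\eta\ge c^*\text{ and }\epsilon^2-\bar\epsilon^2\le\omega^2 .$$

It yields a relative error of order $\beta D^2/(c^*N^2)$. Since $\|\phi f^*\|\ge\|x\|-\epsilon$,

$$Q\le(\omega/\epsilon)^2\,(c^*/\widehat\eta)^3\;\beta D^2/c^* .$$

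Thus the asymptotic dependence on the margin improves from $\omega^{-3}$ to $\omega^{-1}$. Theorem 4.1 is an upper bound only, since the hard instances of Proposition 2.8 are not constructed as LIPs.

## 5 Technical Proofs

**Proof of Lemma 2.4.** (i) Take a hyperplane supporting the epigraph of $F$ at $(h,F(h))$. It gives $(n,p)\ne0$ satisfying (4) at $h$, with $p\ge0$. If $n=0$, then $h$ minimizes $F$, which contradicts $F(h)>F^*$. We may therefore normalize $\|n\|=1$. By (4), $n$ is an outer normal of $\{F\le F(h)\}$ at $h$.

Let $\bar y$ be the center of a ball given by Definition 2.2. Any unit outer normal $n'$ satisfies $\langle n',\bar y+\rho n'-h\rangle\le0$. Since $\|h-\bar y\|\le\rho$, this forces $h-\bar y=\rho n'$. This proves uniqueness and identifies the ball.

(ii) Every interior point of the ball is a convex combination of a point of the ball and a minimizer of (3), with positive weight on the minimizer. Hence $F<F(h)$ on the open ball. If $\langle n(h),y-h\rangle<0$, then $h+\gamma(y-h)$ lies in the open ball for small $\gamma>0$. This contradicts the minimality of $h$.

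(iii) For (5), apply (4) with $y'=h-\rho n(h)+\rho n$, and use $1-\langle n,n(h)\rangle=\frac12\|n-n(h)\|^2$. For (6), apply (4) with $y'=u+\delta n$. ∎

### 5.1 Proofs for the anchored oracle

**Proof of Lemma 3.1.** Put $d=\|n-m\|$. From (10) and (11),

$$\langle w,g-u\rangle\ge v,\qquad \langle w,z-g\rangle\ge\mu\tau^2-\tau d,\qquad \|w\|\le d+\mu\tau .$$

If $v>2\tau d$, then $\langle w,z-u\rangle>\tau d+\mu\tau^2\ge\tau\|w\|$, and in particular $w\neq0$. If $v\ge0$, then $\langle w,z-u\rangle\ge\langle w,z-g\rangle\ge-\tau\|w\|$. For $w\neq0$, nonexpansiveness of $\Pi$ gives

$$\|z^+-u\|^2\le\|z-u\|^2-2\tau\frac{\langle w,z-u\rangle}{\|w\|}+\tau^2 .$$

Both assertions follow, and (ii) is trivial for $w=0$. ∎

Fix $u\in\mathcal C$. In Algorithm 1, put $v_k=\langle n_k,g_k-u\rangle$, and call iteration $k$ *turning* if

$$v_k\le2\tau_k\|n_k-n_{k-1}\|. \tag{14}$$

The next lemma holds for arbitrary vectors $n_k$.

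**Lemma 5.1 (Many iterations are turning).** If $v_k\ge0$ for all $N/2<k\le N$, then at least $\lceil N/32\rceil$ of these iterations are turning.

**Proof.** There are at least $N/2$ such indices, and each has $4D^2/N\le\tau_k^2<8D^2/N$. Let $T$ be the set of turning indices among them. Summing Lemma 3.1 over $N/2<k\le N$ gives

$$-D^2\le-\sum_k\tau_k^2+4\sum_{k\in T}\tau_k^2\le-2D^2+\frac{32D^2|T|}{N}.$$

Hence $|T|\ge N/32$. ∎

**Lemma 5.2 (A recursion).** Let $(E_k)$ be nonnegative and nonincreasing. Suppose $N^2E_N^2\le AE_{\lfloor N/2\rfloor}$ for all $N\ge N_0\ge1$. Then

$$N^2E_N\le\max\{16A,\ 4N_0^2E_{N_0}\}\quad\text{for }N\ge N_0,\qquad \limsup_{N\to\infty} N^2E_N\le16A .$$

**Proof.** The numbers $X_j=(2^jN_0)^2E_{2^jN_0}$ satisfy $X_{j+1}\le\sqrt{4AX_j}$. Therefore $X_j\le\max\{4A,X_0\}$ and $\limsup X_j\le4A$. For $2^jN_0\le N<2^{j+1}N_0$, monotonicity gives $N^2E_N\le4X_j$. ∎

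**Proof of Theorem 3.2.** Put $\Delta_k=F(h_k)-t$. This sequence is nonincreasing, and we may assume $\Delta_N>0$. Lemma 2.4 then applies to $h_0,\dots,h_N$. Let $(n_k,p_k)$ be supporting pairs at these points, and let $u$ be the center in the definition of depth.

By Lemma 2.4(ii), both $\langle n_k,g_k-h_k\rangle$ and $\langle n_k,h_{k-1}-h_k\rangle$ are nonnegative. So (6) and (5) give

$$v_k\ge\delta+p_k\Delta_k,\qquad \frac\rho2\|n_k-n_{k-1}\|^2\le p_k(\Delta_{k-1}-\Delta_k). \tag{15}$$

At a turning iteration, (14) and (15) imply

$$4\delta\,p_k\Delta_k\ \le\ v_k^2\ \le\ \frac{8\tau_k^2}{\rho}\,p_k(\Delta_{k-1}-\Delta_k).$$

Since $v_k\ge\delta>0$, the second inequality forces $p_k>0$. Cancelling $p_k$, we obtain

$$\Delta_{k-1}\ge\Big(1+\frac{\rho\delta}{2\tau_k^2}\Big)\Delta_k .$$

For $k>N/2$ we have $\tau_k^2<8D^2/N$, so Lemma 5.1 gives (12).

At a turning iteration with $k>N/2$ we also have $\delta\le v_k\le4\tau_k$. Thus $\Delta_N>0$ implies $N<128D^2/\delta^2$.

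Now let $F$ be as in Theorem 2.5, and put $E_k=F(h_k)-F^*$. The choice $\delta=D\sqrt{128/N}$ and $t=F^*+G\delta$ gives the first bound in (13). If $E_N>0$, choose instead $t=F^*+E_N/2$ and $\delta=E_N/(2G)$. Then (12) and Bernoulli's inequality give

$$\frac{E_N}{2}\cdot\frac N{32}\cdot\frac{N\rho E_N}{32GD^2}\le E_{\lfloor N/2\rfloor}.$$

Apply Lemma 5.2 with $A=2^{11}GD^2/\rho$ and $N_0=1$. Since $E_1\le GD\le A$, the second bound follows. ∎

### 5.2 Proofs for point queries

**Proof of Proposition 3.4.** Let $u$ be the center in the definition of depth. Subgradients at points with $F>t$ are nonzero.

(i) We may assume that the scheme does not stop early. Consider a null step. Let $(n,p)$, with $p>0$, be the supporting pair given by the subgradient at $y$, and put $d=\|n-n(h)\|$.

Rewrite (6) as $\langle n,u-y\rangle+\delta\le p(t-F(y))$. Multiply this by $\theta$ and add $1-\theta$ times (5). Since $(1-\theta)h+\theta u-y=\theta(u-g)$, we get

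$$\theta\langle n,u-g\rangle+\theta\delta+(1-\theta)\frac\rho2d^2\le p\big((1-\theta)F(h)+\theta t-F(y)\big)<0 .$$

By the choice of $\theta$,

$$\langle n,g-u\rangle>\delta+\frac{\tau^2d^2}{\delta}\ge2\tau d .$$

Lemma 3.1(i) shows that each null step decreases $\|z-u\|^2$ by at least $\tau^2$. Serious steps leave $z$ unchanged, so there are at most $D^2/\tau^2=N/2$ null steps. Each of the remaining steps multiplies the gap by at most $1-\theta=(1+N\rho\delta/(4D^2))^{-1}$.

(ii) In both methods below, $y_0=h_0$, the vector $n_k$ is the normalized subgradient at $y_k$, and $v_k=\langle n_k,y_k-u\rangle$.

The first method is Nesterov's iteration $y_{k+1}=\Pi(y_k-\delta n_k)$. While $F(y_k)>t$, inequality (6) gives $v_k\ge\delta$, so $\|y_k-u\|^2$ decreases by at least $\delta^2$. This proves the bound $D^2/\delta^2$.

The second method is Popov's iteration with $z_0=h_0$ and step $\gamma=\rho/16$:

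$$y_k=\Pi(z_{k-1}-\gamma n_{k-1}),\qquad z_k=\Pi(z_{k-1}-\gamma n_k).$$

The two projection inequalities and Young's inequality read

$$\begin{aligned}
2\gamma\langle n_k,z_k-u\rangle&\le\|z_{k-1}-u\|^2-\|z_k-u\|^2-\|z_k-z_{k-1}\|^2,\\
2\gamma\langle n_{k-1},y_k-z_k\rangle&\le\|z_k-z_{k-1}\|^2-\|y_k-z_k\|^2,\\
2\gamma\langle n_k-n_{k-1},y_k-z_k\rangle&\le\gamma^2\|n_k-n_{k-1}\|^2+\|y_k-z_k\|^2 .
\end{aligned}$$

Add them and sum over $k$. With $V=\sum_{k=1}^Nv_k$, this gives

$$2\gamma V\le D^2+\gamma^2\sum_{k=1}^N\|n_k-n_{k-1}\|^2. \tag{16}$$

Suppose $t':=\min_{0\le k\le N}F(y_k)>t$, and put $S=\{F\le t'\}$. A nonconstant convex function on $\mathbb H$ is unbounded above, so $S\ne\mathbb H$. Let $\bar y$ be a boundary point of $S$ nearest to $u$. Then $F(\bar y)=t'$ and $\delta':=\|\bar y-u\|\ge\delta$.

The set $S$ contains both $u+\delta'n_k$ and $\bar y-\rho n(\bar y)+\rho n_k$. It lies in the halfspace $\{y:\langle n_k,y-y_k\rangle\le0\}$. Hence

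$$v_k\ge\delta',\qquad \frac\rho2\|n_k-n(\bar y)\|^2\le\langle n_k,y_k-\bar y\rangle\le v_k+\delta'\le2v_k .$$

It follows that $\|n_k-n_{k-1}\|^2\le8(v_k+v_{k-1})/\rho$. Since $v_0\le D$, inequality (16) gives $2\gamma V\le D^2+\gamma V+\gamma D/2$. Therefore

$$N\delta\le V\le\frac{16D^2}{\rho}+\frac D2<\frac{17D^2}{\rho}.$$

This proves the other bound. ∎

### 5.3 Proofs for the lower bound and the optimal rates

The construction combines the resisting oracle of Nemirovski and Yudin (1983) with an infimal convolution, as in Guzmán and Nemirovski (2015). Here the convolution rounds the level sets, and later affine pieces are hidden by geometrically decreasing slopes.

**Proof of Proposition 2.8.** Fix a unit vector $b$, and set

$$\mathcal C=\{y:\|y\|\le D/2,\ \langle b,y\rangle\ge0\},\qquad h_0=0,\qquad \sigma=\frac{6\delta\sqrt{N+1}}{D},\qquad q=1+\frac{2\rho\sigma^2}{\delta}.$$

The hypothesis gives $\sigma\le1$ and $\rho\sigma^2\le\delta$. The right side of (8) equals $\delta q^{-N}$.

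For orthonormal vectors $a_0,\dots,a_N$ orthogonal to $b$, define

$$\nu_i=\sqrt{1-\sigma^2}\,b+\sigma a_i,\qquad \ell_i(y)=\langle\nu_i,y\rangle+\rho+\delta,$$

$$F_k(y)=\min_{\|\xi\|\le\rho}\ \max_{0\le i\le k}\ q^{-i}\ell_i(y-\xi),\qquad F=F_N .$$

The function $F$ is convex and $1$-Lipschitz. It is $\rho$-round by Example 2.3(b).

*Step 1: depth.* The point $u=-\frac{D}{2\sqrt{N+1}}\sum_ia_i$ belongs to $\mathcal C$, and $\langle\nu_i,u\rangle=-3\delta$ for all $i$. For $y\in B[u,\delta]$,

$$\ell_i(y-\rho b)\le-\delta+\rho\big(1-\sqrt{1-\sigma^2}\big)\le-\delta+\rho\sigma^2\le0 .$$

So the level $0$ has depth $\delta$.

*Step 2: later pieces are hidden.* Let $Y_k=\{y\in\mathcal C:\ y\perp a_k,\dots,a_N\}$. We claim that

$$F_k\ge\delta q^{-k}\ \text{ on }Y_k,\qquad F=F_k\ \text{ on a neighborhood of }Y_k. \tag{17}$$

For $y\in Y_k$ we have $\langle\nu_k,y\rangle\ge0$. Hence $\ell_k(y-\xi)\ge\delta$ whenever $\|\xi\|\le\rho$, which proves the first assertion.

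For any $y\in\mathbb H$, let $\xi$ attain the minimum defining $F_k(y)$. By optimality, some convex combination of the vectors $q^{-i}\nu_i$, $i\le k$, lies in the normal cone of $B[0,\rho]$ at $\xi$. This combination is nonzero because the $\nu_i$ are linearly independent. Thus

$$\|\xi\|=\rho,\qquad \xi=\sum_{i\le k}\beta_i\nu_i\quad\text{with }\beta_i\ge0 .$$

The minimizers form a convex subset of a sphere, so $\xi$ is unique. By compactness, it depends continuously on $y$. Since $\langle\nu_i,\nu_k\rangle\ge0$, we also have $\beta_k\le\langle\nu_k,\xi\rangle\le\rho$.

Now let $y\in Y_k$ and $j>k$. Then

$$\ell_j(y-\xi)-\ell_k(y-\xi)=\sigma\langle a_j-a_k,\,y-\xi\rangle=\sigma^2\beta_k\le\rho\sigma^2<(q-1)\,\ell_k(y-\xi).$$

Therefore $q^{-j}\ell_j(y-\xi)<q^{-k}\ell_k(y-\xi)$. By continuity of $\xi$, these strict inequalities persist near $y$, so $F\le F_k$ near $y$. The reverse inequality holds everywhere, and (17) follows. In particular, $F(0)=F_0(0)=\delta$.

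*Step 3: deterministic methods.* Choose $a_0$ arbitrarily and answer at $h_0$ using $F_0$. When the $k$-th segment is submitted, choose $a_k$ orthogonal to $b$, to $a_0,\dots,a_{k-1}$, and to the $2k$ endpoints submitted so far. This is possible in dimension $3N+2$. Answer the query using $F_k$.

At the end, the $k$-th segment lies in $Y_k$. By (17), every answer agrees with $F$, and (8) holds.

*Step 4: randomized methods.* The functions $F_k$ depend only on the projection onto $\operatorname{span}\{b,a_0,\dots,a_N\}$. This projection maps $Y_k$ onto a compact subset of $Y_k$. By (17), there is therefore $\zeta>0$ such that $F=F_k\ge\frac12\delta q^{-N}$ on the open $\zeta$-neighborhood of $Y_k$, for each $k$. The number $\zeta$ depends on neither the dimension nor the choice of the $a_i$.

Draw the $a_i$ as a uniformly random orthonormal family in $b^\perp$, and answer query $k$ using $F_k$. An endpoint $y$ of that query depends only on the method's random seed and on $a_0,\dots,a_{k-1}$. Hence

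$$\mathbb E\operatorname{dist}(y,Y_k)^2\le\sum_{j\ge k}\mathbb E\langle a_j,y\rangle^2\le\frac{(N+1)D^2}{\dim\mathbb H-N-1}.$$

In a sufficiently large dimension, Markov's inequality and a union bound show that all $2N$ endpoints lie in their neighborhoods with probability at least $0.99$. The neighborhoods are convex, so they then contain the whole segments, and the run agrees with the run on $F$. Averaging yields a fixed family $(a_i)$ with the same guarantee. ∎

**Proof of Theorem 2.6.** Put $K=D^2/(\rho\delta)\ge1$ and $\Lambda=\log(1/\alpha)$. We use the inequality

$$\log(1+y)\ge\tfrac12\min\{y,1\}\qquad(y\ge0). \tag{18}$$

*Upper bound.* Proposition 3.4(ii) gives the second and third terms of (7). The first term can be the smallest only if $\Lambda\le K$. In that case, Proposition 3.4(i) and (18) show that $\lceil4\sqrt{K\Lambda}\,\rceil$ point queries suffice.

*Lower bound.* Adding a constant to $F$, we may take $t=0$. Suppose that $N$ segment queries suffice. Then $N\ge1$, because $\alpha<1$. By Proposition 2.8, either

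$$N+1>\frac{D^2}{36\,\delta\max\{\rho,\delta\}}\qquad\text{or}\qquad\alpha\ge\exp\big(-72(N+1)^2/K\big).$$

In both cases, $N$ is at least a constant multiple of the minimum in (7). ∎

**Proof of Theorem 2.5.** *Lower bound.* Apply Proposition 2.8 with

$$\delta=\min\left\{\frac{D}{6\sqrt{N+1}},\ \frac{D^2}{72\rho(N+1)^2}\right\}.$$

The right side of (8) is at least $\delta(1+\frac1{N+1})^{-N}\ge\delta/3$, and $F^*\le0$. Multiplying $F$ by $G$ gives the claim.

*Upper bound.* The subgradient method gives $O(GD/\sqrt N)$. For the other term we use gap reduction, as in level methods (Lan, 2015).

Suppose that $F(h)\le F(h_0)$ and $F(h)-F^*\le E\le GD$. Put $t=F(h)-E/2$ and $\delta=E/(4G)$. Run the scheme of Section 3.3 from $h$, with the budget that corresponds to $\alpha=1/2$. This budget is $O(\sqrt{GD^2/(\rho E)})$. If a zero subgradient occurs, we have found a minimizer and stop. Otherwise the output $h^+$ satisfies $F(h^+)\le F(h)$, and there are two cases.

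- If $F(h)-F^*\ge3E/4$, then $t\ge F^*+E/4$ has depth $\delta$. Hence $F(h^+)\le t+E/4=F(h)-E/4$.
- If $F(h)-F^*<3E/4$, then $h^+$ inherits this bound.

In both cases $F(h^+)-F^*\le3E/4$. Start with $E=GD$ and repeat. The budgets grow geometrically, so reaching error $E$ takes $O(\sqrt{GD^2/(\rho E)})$ point queries in total. ∎

### 5.4 Proofs for the constrained LIP

**Proof of Theorem 4.1.** *Positivity.* Put $r^*=x-\phi f^*$. The convex set $c^*\phi(B_c)$ does not meet the open ball of radius $\epsilon$ around $x$. Otherwise a slight shrinking would give a feasible point of cost below $c^*$. So $\|r^*\|=\epsilon$, and $\phi f^*$ is the projection of $x$ onto this set. Consequently,

$$\langle r^*,\phi f\rangle\le\Gamma\,c(f)/c^*\quad\text{for all }f.$$

For a strictly feasible $f$,

$$0<\langle r^*,\,r^*-(x-\phi f)\rangle=\langle r^*,\phi f\rangle-\Gamma\le\Gamma\,\big(c(f)/c^*-1\big).$$

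Since $c(f)\ge c^*$, we conclude that $\Gamma>0$.

For $0<\kappa\le a$, test the definition of $s$ at $(1+\kappa)f^*$. The inequality $\epsilon(\epsilon-y)\ge(\epsilon^2-y^2)/2$ gives

$$\epsilon\,s\big((1+\kappa)c^*\big)\ge\kappa\Gamma-\tfrac12\kappa^2\|\phi f^*\|^2\ge\tfrac12\kappa\Gamma. \tag{19}$$

As $s$ is nondecreasing, $s(t)>0$ for all $t>c^*$.

*The iterates.* The sublevel sets of $\eta$ are closed, so each line search attains its minimum, and $t_k\le t_{k-1}$. Since $h_k\in B_c$, we have $c(f_k)\le t_k$. Minimality of $t_k>0$ in (2) gives

$$\|r_k\|=\epsilon,\qquad p_k:=\langle r_k,\phi h_k\rangle\ge0 .$$

No point $y\in[h_{k-1},g_k]$ satisfies $\|x-t_k\phi y\|<\epsilon$, because such a point would have $\eta(y)<t_k$. Thus $h_k$ minimizes $\|x-t_k\phi y\|$ over the segment, and

$$\langle r_k,\phi h_{k-1}\rangle\le p_k,\qquad \langle r_k,\phi g_k\rangle\le p_k. \tag{20}$$

(i) Assume $t_N>t$. Since $\|r_k\|=\|r_{k-1}\|$, the first inequality in (20) gives

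$$\tfrac12\|r_k-r_{k-1}\|^2=\langle r_k,\,t_{k-1}\phi h_{k-1}-t_k\phi h_k\rangle\le p_k(t_{k-1}-t_k). \tag{21}$$

Choose $u\in B_c$ with $\|x-t\phi u\|=\epsilon-s(t)$. The identity $t\phi u=t_k\phi h_k+r_k-(x-t\phi u)$ gives $\langle r_k,t\phi u\rangle\ge t_kp_k+\epsilon s(t)$. Together with the second inequality in (20), this yields

$$t\,v_k=t\langle r_k,\phi u-\phi g_k\rangle\ge\epsilon s(t)+p_k(t_k-t)>0\qquad(1\le k\le N). \tag{22}$$

We also have $\|n_k-n_{k-1}\|\le\|\phi\|\,\|r_k-r_{k-1}\|$. At a turning iteration, (14), (21) and (22) therefore imply

$$4\epsilon s(t)\,p_k(t_k-t)\le t^2v_k^2\le8t^2\tau_k^2\|\phi\|^2\,p_k(t_{k-1}-t_k).$$

Since $v_k>0$, we have $p_k>0$, and it cancels. Lemma 5.1 and the bound $\tau_k^2<8D^2/N$ for $k>N/2$ now give (i).

(ii) Put $E_k=t_k/c^*-1$. For $0<\kappa\le a$, apply (i) with $t=(1+\kappa)c^*\le2c^*$. By (19),

$$(E_N-\kappa)_+\le\Big(1+\frac{N\kappa}{128Q}\Big)^{-\lceil N/32\rceil}E_{\lfloor N/2\rfloor}. \tag{23}$$

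Take $\kappa=a$ and $N=N_0$. By (18), the factor in (23) is at most $\exp(-\Lambda)=ac^*/t_0$. Hence $E_{N_0}\le2a$.

For $N\ge N_0$ with $E_N>0$, we may therefore take $\kappa=E_N/2$ in (23). Bernoulli's inequality gives

$$N^2E_N^2\le2^{14}Q\,E_{\lfloor N/2\rfloor}.$$

Lemma 5.2 with $A=2^{14}Q$ completes the proof. ∎
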